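# Completing the Accuracy Ordering: Why Muon Falls Between Row Normalization and Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Song and Yun (2026) proved that row-normalized gradient descent is more accurate than Adam and exact-SVD Muon on Gaussian clouds with $k\sim\alpha d$ classes in dimension $d$. For $\alpha>1$ they located Muon's error exponent only within a factor $\alpha$, and above $\alpha\approx1.225$ they left the comparison of Muon with Adam open. We determine the exponent and prove the ordering *row normalization > Muon > Adam* for every $\alpha>1$. We need at most $\exp(d^{\theta})$ training samples and a condition on class sizes, which holds if they are all equal or all at least $\sqrt d$. The ordering holds for each class separately, hence for every test prior. It follows from one accuracy formula that is valid at all test-noise levels and gives each optimizer a sharp noise threshold. The main step shows that the spectral maximum-margin classifier is unique and that every row of it is close to the corresponding row of the polar factor of the class means. Without the two size conditions, we extend the theorem of Kim, Song and Yun to noise levels at which the accuracy gap tends to one.

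## 1 Introduction

On separable data, an optimizer chooses among many classifiers that fit the training set. Row-normalized methods, Muon and Adam maximize the margin in the row norm, the spectral norm and the entrywise max-norm, respectively. Kim, Song and Yun (2026), cited below as KSY, showed that this choice affects population accuracy. Their Theorem 3.1 states that the row norm beats the other two in an isotropic Gaussian model.

Two gaps remain. First, their test noise is bounded, so all three accuracies tend to one and differ by exponentially small amounts. Second, they control the spectral solution only on average over its rows. When $k>d$, as in the output layer of a language model, a single atypical row could dominate the error. This leads to our question: *what accuracy does each optimizer attain, on every class and at every noise level?*

### 1.1 Our Contributions

- **The full ordering for $k>d$.** We compute the log-odds of correct classification for every class and noise level. Row-normalized methods beat Muon, and Muon beats Adam (Theorem 3.1). One training sample per class is enough.
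- **Row-wise spectral geometry.** The spectral maximum-margin classifier is unique and has no atypical row (Theorem 3.2). In particular, Muon converges in direction.
- **Exponents and thresholds.** We identify Muon's error exponent and three distinct noise thresholds (Corollary 3.3).
- **A stronger form of the KSY theorem.** Under weaker assumptions than theirs, the row-norm advantage persists up to test-noise variance of order $d/\log d$, where the accuracy gap tends to one (Proposition 4.1).

### 1.2 Related Work

**Implicit bias.** We use the margin characterizations of Fan, Schmidt and Thrampoulidis (2025) and of KSY. They concern exact-SVD Muon. A stabilized Newton–Schulz iteration selects the Frobenius margin instead (Wu, Mansouri and Zhu, 2026).

**Comparisons of Muon and Adam.** The closest result is in Appendix C of KSY, which proves that Muon beats Adam for $\alpha<\alpha_\star\approx1.225$ and states the remaining range as open. Ruan et al. (2026) compare the two methods' margins at matched training loss in a different model. J. Kim et al. (2026) study the storage capacity of spectral optimizers.

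**Classification with many classes.** Abramovich and Pensky (2019) show that a squared separation of order $\log k$ is necessary. The function $\Lambda$ below is the classical exponent for orthogonal signals (Gallager, 1968), and Zheng and Benjamini (2016) use the same Gaussian limit for classification. The factor $2/\pi$ is familiar as the loss from hard-decision decoding.

**Random convex programs.** Esfandiari and Hajiaghayi (2027) also pass from mean-square to uniform control, for a different semidefinite program, by deleting coordinates. Barnfield et al. (2026) treat a smoothed multiclass objective by leave-one-out analysis. Our proof uses Gaussian isoperimetry, Maurey's empirical method (as in Rudelson and Vershynin, 2008), random rounding of matrices (Achlioptas and McSherry, 2007), and the net and small-ball argument for least singular values (Litvak et al., 2005).

## 2 Preliminaries

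**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_{\rm sum}$ for the entrywise $\ell_1$ norm. Rows of $W$ are written $w_i$, and likewise for other matrices.

**Data model.** We use the KSY model with features divided by $\sqrt d$, which changes neither margin directions nor accuracies. Class $i\in[k]$ has $n_i\ge1$ training points
$$x_{i,s}=\mu_i+rz_{i,s},\qquad \mu_i,z_{i,s}\overset{\rm iid}\sim\mathcal N(0,I_d/d).$$
A test point of class $i$ is $X=\mu_i+r_{\rm te}z$, with a fresh $z\sim\mathcal N(0,I_d/d)$. Put
$$N=\sum_in_i,\qquad \nu_i=1+r^2/n_i,\qquad \nu=\max_i\nu_i,\qquad \omega_d=\nu-\min_i\nu_i .$$

**Assumption 2.1 (Scaling).** As $d\to\infty$, we have $k/d\to\alpha\in(0,\infty)$, $0\le r\le r_0$, $\log N=o(d)$ and $\omega_d\to0$.

KSY assume $\min_in_i\to\infty$, which implies $\omega_d\to0$. We do not assume their bounds on the test noise and the test prior.

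**Assumption 2.2 (Sample sizes).** We have $\alpha>1$, $\omega_d=O(d^{-1/2})$ and $\log N\le d^\theta$. Here $\theta=\theta(\alpha)>0$ is a small constant fixed in Appendix A.

The condition on $\omega_d$ holds if all $n_i$ are equal, if all $n_i\ge\sqrt d$, or if $r=0$.

Let $\bar x_i$ be the class average. Let $M$ have rows $m_i=\sqrt{\nu/\nu_i}\,\bar x_i$, which are iid $\mathcal N(0,\nu I_d/d)$. Let $Q$ be the polar factor of $M$. The residuals $x_{i,s}-\bar x_i$ are independent of $M$.

**Accuracy and margin.** For $W\in\mathbb R^{k\times d}$, let $\operatorname{Acc}_i(W)$ be the probability that $w_i^\top X>w_j^\top X$ for all $j\ne i$, where $X$ is a test point of class $i$. For a prior $\pi$, set $\operatorname{Acc}_\pi=\sum_i\pi_i\operatorname{Acc}_i$. The margin is
$$\operatorname{mar}(W)=\min_{i,s,\,j\ne i}(w_i-w_j)^\top x_{i,s}.$$
Let $\psi_{\rm row}$, $\psi_{\rm sp}$ and $\psi_{\max}$ be the largest row norm, the operator norm and the largest absolute entry. Let $\mathcal M_g$ be the set of margin maximizers on $\{\psi_g\le1\}$.

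**Optimizers.** We minimize full-batch cross-entropy with steps $\eta_t=\eta_0(t+1)^{-a}$, $0<a\le1$. The other schedules allowed by KSY work equally well. Each method transforms the gradient or its exponential moving average.

- $\mathcal O_{\rm row}=\{\text{RowGD},\text{RowGDM}\}$ normalizes each row.
- $\mathcal O_{\rm sp}=\{\text{SpecGD},\text{Muon}\}$ takes the exact polar factor.
- $\mathcal O_{\max}$ contains SignGD and Signum, which take entrywise signs, and Adam. Adam has $0<\beta_1\le\beta_2<1$, no bias correction, no stability constant, and an initial gradient without zero entries.

**Fact 2.3 (Fan et al., 2025; KSY, Appendix B).** On separable data, for $\mathrm{opt}\in\mathcal O_g$, every accumulation point of $W_t^{\rm opt}/\psi_g(W_t^{\rm opt})$ lies in $\mathcal M_g$.

## 3 Main Results

Define the signal-to-noise ratio and the normalized log-odds by
$$\rho=\frac{d}{2\nu r_{\rm te}^2\log k},\qquad \mathcal L_i(W)=\frac1{\log k}\log\frac{\operatorname{Acc}_i(W)}{1-\operatorname{Acc}_i(W)}.$$
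The following function is continuous and strictly increasing:
$$\Lambda(x)=\begin{cases}-(1-\sqrt x)^2,&0\le x\le1,\\ (\sqrt x-1)^2,&1\le x\le4,\\ x/2-1,&x\ge4.\end{cases}$$
Set $\kappa_{\rm row}=1$ and $\kappa_{\max}=\sqrt{2/\pi}$. Set $\kappa_{\rm sp}=\mathbb E\sqrt Y$, where $Y$ has the mean-one Marchenko–Pastur law with ratio $\min(\alpha,1/\alpha)$. These are the constants of KSY. Lemma B.3 shows that, for every $\alpha$,
$$\kappa_{\max}<\frac8{3\pi}\le\kappa_{\rm sp}<1.$$

**Theorem 3.1 (Class-wise accuracy and full ordering).** *Suppose Assumptions 2.1 and 2.2 hold, and fix $\varepsilon>0$. For large $d$, with probability $1-O(e^{-d^\theta})$, the following holds simultaneously for all $r_{\rm te}>0$, all classes $i$, all momentum parameters, all $g$ and all $\mathrm{opt}\in\mathcal O_g$:*
$$\limsup_{t\to\infty}\bigl|\mathcal L_i(W_t^{\rm opt})-\Lambda(\kappa_g^2\rho)\bigr|\le\varepsilon(1+\rho).\tag{1}$$
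*On the same event, whenever $\rho\ge\varepsilon$, every prior $\pi$ satisfies*
$$\liminf_{t\to\infty}\operatorname{Acc}_\pi(W_t^{\rm RowGDM})>\lim_{t\to\infty}\operatorname{Acc}_\pi(W_t^{\rm Muon})>\limsup_{t\to\infty}\operatorname{Acc}_\pi(W_t^{\rm Adam}).$$
*Each optimizer may be replaced by any member of its group.*

**Proof idea.** Slepian's inequality gives (1) once every classifier row is known up to $o(1)$. For the row and max norms, the argument of KSY provides this. The spectral norm requires the next result.

**Theorem 3.2 (Row-wise spectral geometry).** *Under Assumptions 2.1 and 2.2, with probability $1-O(e^{-d^\theta})$, the set $\mathcal M_{\rm sp}$ consists of one matrix $W$, and*
$$\max_i\|w_i-q_i\|\le d^{-2\theta}.$$

**Underlying mechanism.** Comparing margins only gives $\|W-Q\|_{\rm F}^2$ of order about $\sqrt d$. This leaves room for about $\sqrt d$ atypical rows. To exclude them, we add a small quadratic penalty, which makes the solution stable under changes of the data. By isoperimetry, for each class there is a nearby data set in which that class is typical. Stability then makes it typical in the original data too. Finally, we show that the dual certificate has no small singular value, so the penalty does not change the solution.

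**Corollary 3.3 (Error exponents and noise thresholds).** *Suppose Assumptions 2.1 and 2.2 hold, and take any priors. For $\mathrm{opt}\in\mathcal O_g$, the following limits hold in probability, with $t\to\infty$ before $d\to\infty$.*

1. *If $r_{\rm te}^2=o(d/\log d)$, then $-\dfrac{4\nu r_{\rm te}^2}{d}\log\bigl(1-\operatorname{Acc}_\pi(W_t^{\rm opt})\bigr)\to\kappa_g^2$.*
2. *The accuracy tends to $1$ if $\liminf\rho>\kappa_g^{-2}$, and to $0$ if $\limsup\rho<\kappa_g^{-2}$.*

For Muon, KSY placed the first quantity in $[\kappa_{\rm sp}^2/\alpha,\kappa_{\rm sp}^2]$. The upper endpoint is therefore correct, and it exceeds Adam's value $2/\pi$ by more than $0.083$. The three thresholds are $1<\kappa_{\rm sp}^{-2}<\pi/2$.

## 4 Extension to General Sample Sizes and Aspect Ratios

The row-norm advantage does not need Assumption 2.2.

**Proposition 4.1 (Row-norm advantage up to the noise threshold).** *Suppose Assumption 2.1 holds, and fix $\varepsilon>0$. There is $c>0$ such that, for large $d$ and with probability at least $1-e^{-cd}$, the following hold for all $r_{\rm te}>0$.*

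1. *Estimate (1) holds for $g\in\{\mathrm{row},\max\}$.*
2. *If $\rho\ge1+\varepsilon$ and $\min_i\pi_i\ge k^{-1-c\rho}$, then*
$$\min_{\mathrm{opt}\in\mathcal O_{\rm row}}\liminf_{t\to\infty}\operatorname{Acc}_\pi(W_t^{\rm opt})>\max_{\mathrm{opt}\in\mathcal O_{\rm sp}\cup\mathcal O_{\max}}\limsup_{t\to\infty}\operatorname{Acc}_\pi(W_t^{\rm opt}).$$
3. *If $\pi$ is uniform and $1+\varepsilon\le\rho\le\kappa_{\rm sp}^{-2}-\varepsilon$, the left side is at least $1-\varepsilon$ and the right side is at most $\varepsilon$.*

Part 2 contains Theorem 3.1 of KSY. Indeed, bounded test noise gives $\rho\log k=\Omega(d)$, so their condition $\log(1/\min_i\pi_i)=o(d)$ implies ours. The failure probability also improves from $e^{-\sqrt d}$ to $e^{-cd}$.

## 5 Conclusion

**Implications.** To leading order, each optimizer multiplies the signal-to-noise ratio by a constant. Row normalization keeps all of it, Muon keeps at least $72\%$, and Adam keeps about $64\%$. Near the noise thresholds, these constants decide whether accuracy tends to one or to zero.

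**Limitations and outlook.** For $\alpha\ge\alpha_\star$, the Muon–Adam comparison remains open in two parts of the KSY regime: $d^\theta<\log N=o(d)$, and unequal class sizes with $\omega_d\gg d^{-1/2}$. Our $\theta$ is very small, so the results are asymptotic. They concern infinite-time, full-batch training on isotropic data.

## Overview of the Appendix

Appendix A proves Theorem 3.2. Appendix B converts row-wise geometry into accuracy and proves the other results. We use the following standard tools.

- **(T1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. The vector is farther than $t$ from a given set of measure at least $1/2$ with probability at most $e^{-t^2/2}$. On $\mathsf{SO}(n)$ with the Frobenius metric, the deviation bound is $2e^{-cnt^2}$ (Ledoux, 2001).
- **(T2)** For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35).
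- **(T3)** Under standard Gaussian measure, $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ for $p\ge2$ (Pisier, 1986).
- **(T4)** Let $X_a$ be independent centered $m\times n$ matrices of norm at most $b$. Suppose $\sum\mathbb EX_aX_a^\top$ and $\sum\mathbb EX_a^\top X_a$ have norm at most $\sigma^2$. Then $\|\sum X_a\|\le C(\sigma\sqrt t+bt)$, except with probability $(m+n)e^{-t}$ (Tropp, 2012).
- **(T5)** For a centered Gaussian vector $V$ with unit variances, $\mathbb P(V_j<t_j\text{ for all }j)$ is nondecreasing in the correlations (Slepian, 1962).

## A Proof of the Row-wise Spectral Geometry

Put $\ell=d^\theta\ge\log N$. An event is *likely* if it fails with probability $O(e^{-\ell})$. Constants $c,C>0$ do not depend on $d$, and $d$ is large. We write $x\lesssim y$ if $x\le\ell^Ky$ for an exponent $K$ that depends only on $\alpha$. We choose $\theta$ last, so that each of the finitely many factors $\ell^K$ is negligible against the fixed powers of $d$ below.

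Call the vectors $\mu_i,z_{i,1},\dots,z_{i,n_i}$ the *atoms* of class $i$. Stack all atoms as the rows of $\Xi\in\mathbb R^{(k+N)\times d}$. Then $M=L_0\Xi$ for a deterministic $L_0$ with $L_0L_0^\top=\nu I_k$.

For $Z\in\mathbb R^{k\times(k+N)}$, the *row masses* are the $\ell_1$ norms of its rows, and $\mathsf r(Z)$ is the largest of them. The *class mass* $\mathsf c_i(Z)$ is the sum of the absolute entries in the columns of class $i$. For $I\subseteq[k]$, the matrix $Z_I$ is $Z$ with its rows outside $I$ set to zero. We often use that deleting the $p$ largest coordinates of a vector $y$ leaves Euclidean norm at most $\|y\|_1/\sqrt p$.

### A.1 A Common Gaussian Event

**Lemma A.1.** *Put $\gamma_0=\|M\|_*/k$ and $\epsilon_d=C\sqrt{\ell/d}$. The following statements are likely.*

- **(G1)** *Any $p$ atoms form a matrix of squared norm at most $C(1+p\ell/d)$. Every $y\in\mathbb R^{k+N}$ satisfies $\|y\|\le2\|\Xi^\top y\|+C\sqrt{\ell/d}\,\|y\|_1$.*
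- **(G2)** *The singular values of $M$ lie in $[c,C]$, and $\|Qv\|_1\ge c\sqrt k$ for every unit vector $v$.*
- **(G3)** *For all $i,j,s$, we have $|q_j^\top x_{i,s}-\gamma_0\mathbf 1_{i=j}|\le\epsilon_d$, $|q_i^\top q_j-\frac dk\mathbf 1_{i=j}|\le\epsilon_d$ and $m_i^\top x_{i,s}\ge\frac12$.*

*Proof.* Apply (T2) to each of the at most $e^{2\ell p}$ sets of $p$ atoms. This gives the first claim of (G1). It also shows that any $p_0=\lfloor cd/\ell\rfloor$ atoms have singular values in $[\frac12,2]$. Split $y$ into blocks $y^0,y^1,\dots$ of $p_0$ coordinates in decreasing order of magnitude. Then $\sum_{m\ge1}\|y^m\|\le\|y\|_1/\sqrt{p_0}$, which gives the second claim.

Since $\alpha>1$, (T2) and a union bound show that $M$ has singular values in $[c,C]$ even after any $c'k$ rows are deleted, for a small constant $c'$. Deleting the largest coordinates of $Mv$ gives $\|Mv\|_1\ge c\sqrt k$. This proves (G2), since $Q=M(M^\top M)^{-1/2}$.

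The left singular frame of $M$ is Haar and independent of the singular values. Thus (T1) controls the entries of $QQ^\top$ and $QM^\top$. Gaussian tails control $\|m_i\|$ and the contribution of the independent residuals. Finally, $\bar x_i=(1+O(d^{-1/2}))m_i$. This proves (G3). ∎

Applying (G1) to one atom from each class gives $\sum_i\max_{\xi\text{ in class }i}(\xi^\top v)^2\le C\ell$ for unit $v$. By Cauchy–Schwarz,
$$\|Z\Xi v\|_1^2\le C\ell\sum_i\mathsf c_i(Z)^2,\qquad \|Z\Xi\|^2\le C\ell\,\mathsf r(Z)\max_i\mathsf c_i(Z).\tag{2}$$

### A.2 Few Constraints Are Nearly Active

Put $\delta=\ell^{-1}d^{-1/2}$ and $\bar r=\min(r,1)$. The *slack* of a triple $(i,s,j)$, $j\ne i$, is
$$S_{isj}=(w_i-w_j)^\top x_{i,s}-\operatorname{mar}(W)\ge0.$$
A pair $(i,j)$ is *near-active* if $\min_sS_{isj}\le\delta$. A triple is *near-active* if $S_{isj}\le\bar r\delta$.

**Lemma A.2.** *It is likely that every $W$ with $\|W\|\le1$ satisfies the following, where $E=d(1+\|W-Q\|_{\rm F}^2)$.*

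*(a) The number of near-active pairs is $\lesssim E$.*

*(b) If $r\ge1/d$ and $\max_j\|w_j-q_j\|\le\ell^{-2}$, the number of near-active triples is $\lesssim r^{-2}E$.*

*Proof.* Let $\tau=\delta$ in (a) and $\tau=\bar r\delta$ in (b). In (b), classes with $n_i=1$ are covered by (a), so we consider only $n_i\ge2$.

*Step 1: fixed offsets.* Fix a class $i$ and real numbers $\varphi_0,(\varphi_s),(\varphi'_j)$. Put
$$Y_{sj}=(q_i-q_j)^\top x_{i,s}+\varphi_0+\varphi_s+\varphi_j'.$$
Let $Y$ be the family $(\min_sY_{sj})_{j\ne i}$ in (a) and the family $(Y_{sj})_{s,j\ne i}$ in (b). We claim that, for $t\ge1$, the probability that Lemma A.1 holds but
$$\#\{Y\le5\tau\}\le C\,\#\{Y<-4\tau\}+C\ell^2t\tag{3}$$
fails is at most $Ce^{-t}$. We establish two properties after a suitable conditioning:

- (i) 1-Lipschitz functions of $Y/\tau$ are sub-Gaussian at scale $C\ell$;
- (ii) each coordinate satisfies $\mathbb P(Y_a\le6\tau)\le C\,\mathbb P(Y_a\le-5\tau)+Ce^{-c\ell^2}$.

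For (ii) we use that shifting a standard Gaussian vector by $O(1/\ell)$ changes its density by a bounded factor, outside a set of probability $e^{-c\ell^2}$.

In (b), condition on $M$ and on all $q_i^\top x_{i,s}$. Then $Y$ is Gaussian with covariance at most $r^2/d$ times the identity. The bounds on $QQ^\top$ in (G3) make every variance at least $cr^2/d$. Both properties follow.

In (a), multiply the rows of $M$ other than $m_i$ on the left by an independent Haar matrix $O\in\mathsf{SO}(k-1)$. This preserves the joint law of $M$ and the samples of class $i$. It fixes $q_i$ and replaces the remaining rows $Q_{-i}$ by $OQ_{-i}$. Condition on everything except $O$. We may assume $\|q_i\|\le1-c$, $\|x_{i,s}\|\le C$ and $m_i^\top x_{i,s}\ge\frac12$, since these conditions do not involve $O$. The family $Y$ is $C$-Lipschitz in $O$, which gives (i).

Write row $j$ of $O$ as $g/\|g\|$ with $g\sim\mathcal N(0,I_{k-1}/(k-1))$. Except with probability $e^{-\ell^2}$, replacing this row by $g$ changes every $Y_{sj}$ by $\lesssim1/d$, hence by less than $\tau$. Since $Q_{-i}^\top Q_{-i}=I_d-q_iq_i^\top\succeq cI_d$, some vector $u$ with $\|u\|\le C\tau$ has $Q_{-i}^\top u=26\tau m_i$. Shifting $g$ by $u$ lowers every $Y_{sj}$ by at least $13\tau$. This gives (ii).

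Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\tau,\infty)$, and be linear in between. Put $F_+=\|\chi(Y-5\tau)\|$ and $F_-=\|\chi(Y+5\tau)\|$. By (ii), $\mathbb EF_+^2\le C\,\mathbb EF_-^2+1$. By (i), each $F_\pm$ is within $C\ell\sqrt t$ of its $L^2$ norm, except with probability $Ce^{-t}$. This proves (3).

Now restrict the offsets to $\tau\mathbb Z\cap[-C,C]$. At most $e^{C\ell(p+1)}$ choices have $p$ nonzero offsets. It is therefore likely that (3) holds for every class and every such choice, with $t=C\ell(p+1)$.

*Step 2: choice of offsets.* Put $y_j=w_j-q_j$, and call $j$ *small* if $\|y_j\|\le\ell^{-2}$. Suppose $p$ atoms satisfy $|y_j^\top\xi|\ge\delta/(1+r_0)$. Then (G1) gives $p\delta^2\le C(1+p\ell/d)\|y_j\|^2$, so $p\le C\|y_j\|^2/\delta^2$ when $j$ is small. Write
$$S_{isj}=(q_i-q_j)^\top x_{i,s}+\bigl[y_i^\top\mu_i-\operatorname{mar}(W)\bigr]+\bigl[ry_i^\top z_{i,s}\bigr]+\bigl[-y_j^\top\mu_i\bigr]-ry_j^\top z_{i,s}.$$
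For each small $i$, round the three brackets toward zero in $\tau\mathbb Z$ and use the results as offsets. We have $\sum_{i,j}(y_j^\top\mu_i)^2\le C\ell\|W-Q\|_{\rm F}^2$. Together with the bound on $p$, this shows that the total number of nonzero offsets is $\lesssim(\delta/\tau)^2E$.

Call a triple *moved* if $r|y_j^\top z_{i,s}|\ge\tau$. There are $\lesssim E$ moved triples with $j$ small. There are also $\lesssim E$ pairs with an index that is not small, and none in case (b). An unmoved triple has $|Y_{sj}-S_{isj}|\le4\tau$. Apart from these exceptions, every near-active pair or triple is therefore counted on the left of (3), and nothing is counted on the right. Summing (3) over small $i$ finishes the proof. ∎

### A.3 A Column Space Determines Its Coefficients

Call $A\in\mathbb R^{k\times(k+N)}$ *nondegenerate* if at least $(k+d)/2$ of its singular values are at least $\frac12$. This holds whenever $\|A-L_0\|_{\rm F}^2=o(k)$. Let $\Pi_A$ be the projection onto the orthogonal complement of the column space of $A\Xi$.

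**Lemma A.3.** *There is an absolute constant $c_1\in(0,10^{-4}]$ such that the following is likely, with $T=d^{c_1}$. For all $A,B$ with row and class masses at most $T$ and with $A$ nondegenerate,*
$$\min_{t\in\mathbb R}\|B-tA\|_{\rm F}^2\le d^{1/200}\bigl(\|\Pi_AB\Xi\|_{\rm F}^2+d^{3/8}\bigr).$$

*Proof.* We may assume $\ell\le T$. Write $T_*$ for a power of $T$ with an absolute exponent, which may change from line to line. We take $c_1$ so small that every such power is at most $d^{1/200}$. The mass bounds give $\|A\|,\|B\|\le T$.

Put $\zeta=T^{-3}$ and $R(Y)=\zeta(\zeta I_k+YY^\top)^{-1}$. Its derivative in direction $U$ is $-\zeta^{-1}R(UY^\top+YU^\top)R$, and $\|RY\|\le\sqrt\zeta/2$. Hence $R$ is $\zeta^{-1/2}$-Lipschitz in both the operator and the Frobenius norm. Define
$$F(A,Z_1,Z_2)=\langle Z_1\Xi,R(A\Xi)Z_2\Xi\rangle,$$
and let $\bar F$ be its expectation over $\Xi$ with the three arguments held fixed.

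*Step 1: the expectation.* Let $g/\sqrt d$ be the first column of $\Xi$, and let $\Xi_1$ consist of the other columns. Put $R_1=R(A\Xi_1)$ and $\bar R=\mathbb ER_1$. Fix a unit vector $u$. By (T2) and nondegeneracy, with probability at least $\frac12$ we have $\|A\Xi_1\|\le CT$ and $\sigma_{\min}((I_k-uu^\top)A\Xi_1)\ge c$. In that case $u$ is at distance at least $c/T$ from the column space of $A\Xi_1$. Therefore $\bar R\succeq cT^{-2}I_k$.

Choose $t$ so that $Z=B-tA$ satisfies $\langle Z,\bar RA\rangle=0$. Then $|t|\le T_*$. Symmetry among the columns and the Sherman–Morrison formula give
$$\bar F(A,Z,Z)=\langle Z,\bar RZ\rangle-\mathbb E\frac{(g^\top Z^\top R_1Ag)^2}{\zeta d+g^\top A^\top R_1Ag}.$$
The variable $g^\top Z^\top R_1Ag$ is centered. Its variance given $\Xi_1$ is at most $2T^2\|Z\|_{\rm F}^2$. Its conditional mean $\langle ZA^\top,R_1\rangle$ has variance at most $T_*\|Z\|_{\rm F}^2/d$ by (T1). The denominator is at least $\zeta d$. Thus
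$$\bar F(A,Z,Z)\ge cT^{-2}\|Z\|_{\rm F}^2.\tag{4}$$

*Step 2: uniform deviation.* Put $D=d^{1/4}$. Let $\mathcal N$ be the set of matrices with entries in $D^{-1}\mathbb Z$, norm at most $T_*$, and $\|\cdot\|_{\rm sum}\le T_*d$. Then $\log|\mathcal N|\le p:=T_*dD$.

Write $\|\cdot\|_4$ for the Schatten 4-norm. For arguments in $\mathcal N$, Hölder's inequality gives
$$\|\nabla_\Xi F\|_{\rm F}\le T_*\sum_{m=1}^2\bigl(\|Z_m\|_4^2+\|Z_m\Xi\|_4^2\bigr).$$
Since $Z_m$ has rank at most $k$, (T2) gives $\mathbb E\|Z_m\Xi\|_4\le C\|Z_m\|_4$. By (T1), the $L^{2p}$ norm of $\|Z_m\Xi\|_4$ is at most $C\|Z_m\|_4+T_*\sqrt D$. By (T3), Markov's inequality and a union bound, it is likely that
$$|F-\bar F|\le T_*\sqrt D\,\bigl(\|Z_1\|_4^2+\|Z_2\|_4^2+D\bigr)\quad\text{on }\mathcal N^3.\tag{5}$$

Fix $\Xi$ satisfying (5) and Lemma A.1, and let $Z$ be any matrix with masses at most $T_*$. Form $\tilde Z$ by rounding each entry independently to a neighboring multiple of $1/D$, preserving its mean. The rounding variance of an entry $z$ is at most $|z|/D$. By (T4) and (G1), except with probability $e^{-\ell^2}$ over the rounding,
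$$\tilde Z\in\mathcal N,\qquad\|\tilde Z-Z\|+\|(\tilde Z-Z)\Xi\|\le T_*D^{-1/2}.\tag{6}$$
In that case $\|\tilde Z\|_4^2\le2\|Z\|\|Z\|_{\rm F}+2\sqrt k\|\tilde Z-Z\|^2\le T_*(\|Z\|_{\rm F}+d^{1/4})$.

Insert two independent roundings of $Z$ into (5) and average, using bilinearity. Roundings that violate (6) contribute at most $e^{C\ell-\ell^2}$. For every $\tilde A\in\mathcal N$ we obtain
$$|(F-\bar F)(\tilde A,Z,Z)|\le T_*\bigl(d^{1/8}\|Z\|_{\rm F}+d^{3/8}\bigr)\le T_*\bigl(d^{-1/8}\|Z\|_{\rm F}^2+d^{3/8}\bigr).\tag{7}$$
Taking $\tilde A=0$ gives $\|Z\Xi\|_{\rm F}^2\le2\|Z\|_{\rm F}^2+T_*d^{3/8}$.

Next let $\tilde A$ be a rounding of $A$ that satisfies (6). Replacing $\tilde A$ by $A$ changes $F$ by at most $T_*d^{-1/8}\|Z\Xi\|_{\rm F}^2$, and changes $\bar F$ by at most $T_*d^{-1/8}\|Z\|_{\rm F}^2$. So the last bound in (7) also holds for $A$.

*Step 3: small singular values.* Suppose $\tilde A\in\mathcal N$ has at least $(k+d)/2$ singular values above $\frac14$. For a suitable $c$, the quantity $\bigl(\sum_{m\le d}(3c-\sigma_m(\tilde A\Xi))_+^2\bigr)^{1/2}$ vanishes with probability at least $\frac12$. It is also $T_*$-Lipschitz in $\Xi$. By (T1), it is likely to be at most $T_*\sqrt D$ for all such $\tilde A$. By (6), $A\Xi$ then has at most $T_*D$ singular values below $c$.

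Expand $R(A\Xi)$ in its eigenbasis, and use $\|Z\Xi\|\le T_*$ from (2). This gives
$$F(A,Z,Z)\le\|\Pi_AZ\Xi\|_{\rm F}^2+C\zeta\|Z\Xi\|_{\rm F}^2+T_*D.$$
For the $Z$ of Step 1 we have $\Pi_AZ\Xi=\Pi_AB\Xi$. Combine the last display with (4) and (7). Since $\zeta+T_*d^{-1/8}=o(T^{-2})$, the terms in $\|Z\|_{\rm F}^2$ can be absorbed, and the lemma follows. ∎

### A.4 A Penalized Margin Problem

Let $\lambda=(\lambda_{isj})$ range over nonnegative weights on triples with total mass $k$. Define
$$G=\sum\lambda_{isj}(e_i-e_j)x_{i,s}^\top=L\Xi,\qquad a_i=\sum_{s,j}\lambda_{isj},\qquad b_j=\sum_{i,s}\lambda_{isj}.$$
Here $L$ is obtained by substituting $x_{i,s}=\mu_i+rz_{i,s}$. Row $j$ of $L$ has mass $(1+r)(a_j+b_j)$, and $\mathsf c_i(L)=2(1+r)a_i$. The entry of $L$ in row $i$ and column $\mu_i$ is $a_i$.

Set $h=\ell^{-8\alpha/(\alpha-1)}$. From now on, $(W,\lambda)$ is a saddle point of
$$\max_{\|W\|\le1}\ \min_\lambda\ \langle G,W\rangle-\tfrac h2\|W\|_{\rm F}^2.$$
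The matrix $W$ is unique, and we take the optimal $\lambda$ of least Euclidean norm. The weights are supported on triples of zero slack, so $\langle G,W\rangle=k\gamma$ with $\gamma=\operatorname{mar}(W)$.

The matrix $W$ is the Frobenius projection of $G/h$ onto the operator-norm unit ball. Hence $G=WH$, where $H$ is $(G^\top G)^{1/2}$ with its eigenvalues below $h$ raised to $h$. Put $\|U\|_H^2=\operatorname{tr}(UHU^\top)\ge h\|U\|_{\rm F}^2$. For $\|U\|\le1$ we have $\operatorname{tr}(U(H-hI_d)U^\top)\le\operatorname{tr}(H-hI_d)$, with equality at $U=W$. Expanding the square gives
$$\|W-U\|_H^2\le2\langle G,W-U\rangle+h\bigl(\|U\|_{\rm F}^2-\|W\|_{\rm F}^2\bigr).\tag{8}$$
If $W'$ is the projection of $G'/h$ for another matrix $G'$, adding the two versions of (8) gives
$$\|W-W'\|_H^2\le2\langle G-G',W-W'\rangle.\tag{9}$$

Call class $i$ *heavy* if $a_i>\ell^2$. Let $\bar L$ be $L$ with the columns of heavy classes set to zero. Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $G$, with right singular vectors $v_m$.

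**Lemma A.4 (Mean-square bounds).** *On the event of Lemma A.1,*
$$\|W-Q\|_H^2+\sum_{a_i>\ell^2}a_i+\sum_{\sigma_m>\ell^2}\sigma_m\le C\sqrt{\ell d}.$$
*Moreover, $\|L\|_{\rm F}\lesssim\sqrt d$, and $\|Gv\|_1\le\ell^2\sqrt k$ for every unit $v$.*

*Proof.* The rows of $W=GH^{-1}$ sum to zero. Averaging the margin constraints therefore gives $\langle M,W\rangle\ge(k-1)\gamma-C\sqrt d$. Also $\langle M,Q\rangle=k\gamma_0$, and $\langle G,Q\rangle\ge k(\gamma_0-2\epsilon_d)$ by (G3). By (G2), $Q$ is the projection of $M/h$. So (9) bounds $\|W-Q\|_H^2$.

If $\sigma_m\ge h$, then $Wv_m=Gv_m/\sigma_m$. By (G2), either $\|(W-Q)v_m\|\ge c$ or $\sigma_m\le C\|Gv_m\|_1/\sqrt k$. In all cases,
$$\sigma_m\le h+C\sigma_m\|(W-Q)v_m\|^2+C\|Gv_m\|_1/\sqrt k.$$
Let $a_*$ be the sum of the heavy $a_i$. By (2), $\|\bar L\Xi v_m\|_1\le C\ell^{3/2}\sqrt k$. Every atom has $\sum_{m\le p}|\xi^\top v_m|\le C\sqrt p$. Hence, for all $p\le d$,
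$$\sum_{m\le p}\sigma_m\le C\sqrt{\ell d}+C\sqrt{p/k}\,a_*+Cp\,\ell^{3/2}.\tag{10}$$
By (G3), the rows of $G$ satisfy
$$\gamma_0a_j\le q_j^\top g_j+\epsilon_d(a_j+b_j).\tag{11}$$
Sum (11) over the heavy set $J$, and use $\langle Q_J,G\rangle\le\sum_{m\le|J|}\sigma_m$. Since $|J|\le a_*/\ell^2\le k/\ell^2$, (10) gives $a_*\le C\sqrt{\ell d}+o(1)a_*$. Applying (10) with $p=\#\{m:\sigma_m>\ell^2\}$ bounds the third term. Finally, $\sum_ia_i^2\le C\ell^2k$, which with (2) gives the last two claims. ∎

**Comparing two data sets.** Use primes for the quantities of a second data set $\Xi'$, whose class sizes agree with those of $\Xi$ outside a set $J^*$ of classes. Let $\Delta=\Xi-\Xi'$ on the atoms of classes outside $J^*$. Products with $\Delta$ use only the corresponding columns. Suppose that, on the samples from classes in $J^*$, $W'$ has margin at least $\gamma'-\varrho$ on $\Xi$, and $W$ has margin at least $\gamma-\varrho$ on $\Xi'$. Then
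$$\tfrac12\|W-W'\|_H^2+\sum_{i\notin J^*,\,s,j}\lambda_{isj}S'_{isj}\le\langle L'\Delta,W\rangle-\langle L\Delta,W'\rangle+\varrho\sum_{i\in J^*}(a_i+a_i').\tag{12}$$
Indeed, $\langle G-G',W-W'\rangle=k\gamma+k\gamma'-\langle G,W'\rangle-\langle G',W\rangle$. Expand the last two terms over triples, discard the nonnegative terms $\lambda'_{isj}S_{isj}$, and apply (9).

### A.5 Every Row Behaves Like a Typical Row

**Lemma A.5 (A nearby typical data set).** *Let $1\le p\le2d^{1/8}$. Let $\mathcal G$ be a likely event on which Lemma A.1 holds. Suppose a measurable rule declares at most $k/(4p)$ classes exceptional on $\mathcal G$. Then the following is likely.*

*For every set $J$ of $p$ classes, there are a relabeled member $\Xi'$ of $\mathcal G$ and a set $J^*$ of at most $2p$ classes such that no class of $J$ is exceptional for $\Xi'$, $\|Q-Q'\|_{\rm F}\lesssim\sqrt{p/d}$, and*
$$\|W-W'\|_H^2+\sum_{i\notin J^*,\,s,j}\lambda_{isj}S'_{isj}\lesssim\frac p{\sqrt d}\Bigl(\|L-L_0\|_{\rm F}+\|L'-L_0'\|_{\rm F}+d^{1/4}\Bigr).\tag{13}$$

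*Proof.* By averaging, there is a fixed set $J_0$ of $p$ classes for which the event
$$\mathcal A=\mathcal G\cap\{\text{no class of }J_0\text{ is exceptional}\}$$
has probability at least $\frac12$. Given $J$, put $J^*=J\cup J_0$ and choose a permutation of $J^*$ that maps $J_0$ onto $J$.

Construct a data set $\Xi^\circ$ with the permuted class sizes as follows. Keep all classes outside $J^*$. For $i\in J^*$, keep $m_i$ and draw new atoms from their conditional law given $m_i$. Then $\Xi^\circ$ has the law of the relabeled data. By (T1), except with probability $e^{-2p\ell}$, some $\Xi'$ in the relabeled event $\mathcal A$ satisfies $\|\Xi^\circ-\Xi'\|_{\rm F}\le C\sqrt{p\ell/d}$. Choose $\Xi'$ as a measurable function of $\Xi^\circ$, for instance from a countable dense subset. By (G2), $Q$ is the projection of $M/c$ onto the unit ball, and likewise for $Q'$. This gives the bound on $Q-Q'$.

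For $i\in J^*$, the three data sets have class averages within $C\sqrt{p\ell/d}$ of each other. In these classes, the residuals of $\Xi$ are independent of $W'$, and the residuals of $\Xi^\circ$ are independent of $W$. By Gaussian tails, (12) applies with $\varrho=C\sqrt{p\ell/d}$, except with probability $e^{-2p\ell}$. A union bound covers all $k^p\le e^{p\ell}$ sets $J$.

Outside $J^*$, the columns of $L_0$ and $L_0'$ agree. The first two terms on the right of (12) therefore sum to at most
$$\|\Delta\|_{\rm F}\bigl(\|L-L_0\|_{\rm F}+\|L'-L_0'\|_{\rm F}+C\|W-W'\|_{\rm F}\bigr).$$
Lemma A.4 and the bound on $Q-Q'$ give $\|W-W'\|_{\rm F}\lesssim d^{1/4}$. Finally, $\sum_{i\in J^*}a_i\le Cp+\sqrt{2p}\,\|L-L_0\|_{\rm F}$, and likewise for $a'$. This proves (13). ∎

**Lemma A.6 (No dominant class).** *It is likely that $\sigma_1\lesssim d^{7/16}$, $\max_jb_j\lesssim d^{1/2}$ and $\max_ia_i\lesssim d^{7/16}$.*

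*Proof.* By Lemma A.4, the right side of (13) is $\lesssim p$.

Take $p=\lceil d^{1/8}\rceil$, and declare $i$ exceptional if $\|w_i-q_i\|^2>d^{-1/4}$. There are $\lesssim d^{3/4}$ such classes. Suppose $\sigma_1\ge\ell^3d^{7/16}$. The unit vector $u=Wv_1$ has $\|u\|_1\le\ell^2\sqrt k/\sigma_1$. Thus its $p$ largest coordinates, indexed by $J$, have norm $1-o(1)$. For the data set from Lemma A.5,
$$\|W'_J\|\le\sqrt{d/k+p\epsilon_d}+\sqrt{p\,d^{-1/4}}\le1-c.$$
Hence $c\sigma_1\le\sigma_1\|(W-W')v_1\|^2\le\|W-W'\|_H^2\lesssim p$, a contradiction.

Next take $p=1$. By Lemmas A.2(a) and A.4 there are $\lesssim d^{3/2}$ near-active pairs. Declare $j$ exceptional if it is the second index of more than four times the average number of them. Apply Lemma A.5 with $J=\{j\}$. Then $\lesssim\sqrt d$ classes $i$ lie in $J^*$ or form a near-active pair $(i,j)$ for $\Xi'$. By Lemma A.4, they contribute $\lesssim\sqrt d$ to $b_j$. By (13), the other classes contribute $\lesssim1/\delta\lesssim\sqrt d$.

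The bound on $a_i$ now follows from (11). ∎

Call row $j$ *light* if it has mass at most $T$ in $L$ and at most $T/\sqrt d$ in $L-\bar L$. By Lemma A.4, all but $\lesssim d/T$ rows are light. For a set $I$ of light rows, $\bar L_I$ has all masses at most $T$, and
$$\|(L-\bar L)_I\|_{\rm F}+\|(L-\bar L)_I\Xi\|_{\rm F}\le CT.\tag{14}$$

**Lemma A.7.** *Work on the events of Lemmas A.1 and A.3. Let $I$ be a set of light rows, let $A$ be as in Lemma A.3, and let $U\in\mathbb R^{k\times d}$ satisfy $\|\Pi_AU_I\|_{\rm F}\lesssim T$. Then*
$$\min_t\|\bar L_I-tA\|_{\rm F}^2\lesssim d^{1/200}\bigl(d^{1/64}\|W-U\|_H^2+Td^{31/64}\bigr).$$

*Proof.* Let $P$ be the spectral projection of $H$ onto $[0,d^{1/64}]$. Its corank is $\lesssim d^{31/64}$ by Lemma A.4. By (2), $\|\bar L_I\Xi(I_d-P)\|_{\rm F}^2\lesssim Td^{31/64}$. Also,
$$\bar L_I\Xi P=(W-U)_IHP+U_IHP-(L-\bar L)_I\Xi P.$$
After multiplication by $\Pi_A$, the three terms have squared Frobenius norms $\lesssim d^{1/64}\|W-U\|_H^2$, $\lesssim d^{1/32}T^2$ and $\lesssim T^2$. Apply Lemma A.3. ∎

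**Proposition A.8 (Row-wise control of the penalized solution).** *It is likely that $\|L-L_0\|_{\rm F}^2\lesssim d/T$ and $\max_i\|w_i-q_i\|\le\ell^{-2}$.*

*Proof.* Let $I$ be the set of all light rows. Apply Lemma A.7 with $A=(L_0)_I$ and $U=Q$, for which $\Pi_AQ_I=0$. Together with (14), it gives a scalar $t$ with $\|L_I-t(L_0)_I\|_{\rm F}^2\le d^{3/4}$.

In row $j$ and column $\mu_j$, the entries of $L$ and $L_0$ are $a_j$ and $1+O(d^{-1/2})$. Sum these entries over $j\in I$. Since $\sum_ja_j=k$ and $\sum_{j\notin I}a_j\lesssim d/T$, we get $|t-1|\lesssim1/T$. Thus $\|(L-L_0)_I\|_{\rm F}^2\lesssim d/T$.

For the other rows, (G1) and Lemmas A.4 and A.6 give
$$\|L_{I^c}\|_{\rm F}^2\le8\sum_{m\le|I^c|}\sigma_m^2+\frac{C\ell}d\sum_j(a_j+b_j)^2\lesssim\frac dT+d^{15/16}+d^{1/2}.$$
Also $\|(L_0)_{I^c}\|_{\rm F}^2\lesssim d/T$. This proves the first claim.

Add this claim to the event $\mathcal G$. Apply Lemma A.5 with $p=1$, declaring $i$ exceptional if $\|w_i-q_i\|>d^{-1/8}$. For $J=\{i\}$, (13) gives $h\|W-W'\|_{\rm F}^2\lesssim T^{-1/2}$. Therefore
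$$\|w_i-q_i\|\le\|W-W'\|_{\rm F}+d^{-1/8}+\|Q-Q'\|_{\rm F}\lesssim T^{-1/4},$$
which is below $\ell^{-2}$ for small $\theta$. ∎

### A.6 Removing the Penalty

**Proposition A.9.** *It is likely that $\sigma_d>h$.*

*Proof.* Let $\mathcal G$ be the likely event on which all preceding conclusions hold. We first prove that each fixed unit vector $v$ satisfies
$$\mathbb P\bigl(\mathcal G,\ \|Gv\|_1\le2h\sqrt k\bigr)\le2^k(Ch\ell)^{(k+d)/2}.\tag{15}$$

Condition on $\Xi(I_d-vv^\top)$. The remaining vector $f=\Xi v$ has iid $\mathcal N(0,1/d)$ entries. If no value of $f$ gives a member of $\mathcal G$, the conditional probability is zero. Otherwise fix one such member $\Xi'$, with $f'=\Xi'v$. Its coefficient matrix $L'$ is now deterministic. Let $\Xi\in\mathcal G$ correspond to any value of $f$.

*Step 1: the coefficients are close in Frobenius norm.* Apply (12) with $J^*=\varnothing$ and $\Delta=(f-f')v^\top$. Its right side is at most $\|L'(f-f')\|+\|L(f-f')\|$. Both data sets satisfy (2), so Lemma A.6 gives
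$$\|W-W'\|_H^2+\sum\lambda_{isj}S'_{isj}\lesssim(d^{1/2}d^{7/16})^{1/2}=d^{15/32}.\tag{16}$$

Let $I$ be the set of rows that are light for both data sets, and put $A=\bar L'_I$. Proposition A.8 and (14) show that $A$ and $\bar L_I$ are both within $o(\sqrt k)$ of $L_0$ in Frobenius norm. In particular, $A$ is nondegenerate. We have
$$W'_I=\bigl(A\Xi-A\Delta+(L'-\bar L')_I\Xi'\bigr)H'^{-1},\qquad\|A\Delta\|_{\rm F}=\|A(f-f')\|\lesssim T,$$
so $\|\Pi_AW_I'\|_{\rm F}\lesssim T$. Apply Lemma A.7 with $U=W'$. The minimizing scalar is $t=1+o(1)$, and $Z=\bar L_I-tA$ satisfies $\|Z\|_{\rm F}^2\le d^{0.49}$.

*Step 2: the coefficients are close in $\ell_1$.* Consider first the columns of the atoms $\mu_i$. A pair $(i,j)$ affects two entries in these columns. By Lemma A.2(a), the near-active pairs of $\Xi'$ affect $\lesssim d^{3/2}$ entries. By Cauchy–Schwarz, these contribute $\lesssim d^{0.995}$ to $\|Z\|_{\rm sum}$. On the remaining entries $L'$ vanishes, and by (16) $L$ has total mass $\lesssim d^{15/32}/\delta\lesssim d^{31/32}$.

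The columns of the atoms $z_{i,s}$ have total mass at most $Crk$. If $r\ge d^{-1/400}$, Proposition A.8 lets us apply Lemma A.2(b) to $\Xi'$. The same argument with triples then bounds this mass by $\lesssim r^{-1}d^{0.995}+d^{31/32}$. In all cases,
$$\|Z\|_{\rm sum}\lesssim d^{1-1/400}.$$
The class masses of $Z$ are $\lesssim1$. By (2) and Lemmas A.4 and A.6,
$$\|Zf\|_1\lesssim d^{1/2-1/800},\qquad\|(L-\bar L)f\|_1\lesssim d^{15/32}.$$
Both are $o(h\sqrt k)$.

*Step 3: a small-ball bound.* Suppose $\|Gv\|_1=\|Lf\|_1\le2h\sqrt k$. Step 2 gives $\|\bar L'_If\|_1\le3h\sqrt k$. Delete the $\lceil k/\ell^2\rceil$ largest coordinates. This leaves a set $I''$ of at least $k-2k/\ell^2$ rows, all light for $\Xi'$, with $\|\bar L'_{I''}f\|\le3h\ell$.

For each of the at most $2^k$ such sets, $\bar L'_{I''}$ is deterministic and nondegenerate. In its left singular basis, $\bar L'_{I''}f$ has at least $(k+d)/2$ independent Gaussian coordinates of variance at least $1/(4d)$. Its norm is therefore at most $3h\ell$ with probability at most $(Ch\ell)^{(k+d)/2}$. This proves (15).

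*Step 4: a net.* Take an $h\ell^{-2}$-net of the unit sphere with at most $(3\ell^2/h)^d$ points. Suppose $\mathcal G$ holds and $\sigma_d\le h$. By the last bound of Lemma A.4, some net point $v$ has $\|Gv\|_1\le2h\sqrt k$. By (15) and the choice of $h$, this has probability at most
$$C^k\ell^{3k}h^{(k-d)/2}=\ell^{-(1+o(1))k}.\qquad∎$$

**Proof of Theorem 3.2.** Work on the events of Propositions A.8 and A.9. Then $W^\top W=I_d$, so $\|U\|_{\rm F}\le\|W\|_{\rm F}$ whenever $\|U\|\le1$. Since $\langle G,U\rangle\ge k\operatorname{mar}(U)$, (8) gives
$$h\|W-U\|_{\rm F}^2\le2k\bigl(\operatorname{mar}(W)-\operatorname{mar}(U)\bigr).$$
Thus $W$ is the unique member of $\mathcal M_{\rm sp}$. Proposition A.8 gives the row bound. ∎

## B From Row-wise Geometry to Population Accuracy

### B.1 The Three Margin Sets

The next lemma adapts arguments from Appendix C of KSY to Assumption 2.1.

**Lemma B.1.** *Suppose Assumption 2.1 holds, and fix $\vartheta>0$. With probability at least $1-e^{-cd}$, the data are separable and every member of $\mathcal M_g$ has a positive multiple $W$ with*
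$$|w_i^\top w_j-\mathbf 1_{i=j}|\le\vartheta,\qquad|w_j^\top\mu_i-\kappa_g\nu^{-1/2}\mathbf 1_{i=j}|\le\vartheta\qquad(i,j\in I).\tag{17}$$
*Here $I=[k]$ for $g\in\{\mathrm{row},\max\}$, and $|I|\ge(1-\vartheta)k$ for $g=\mathrm{sp}$. If the conclusion of Theorem 3.2 also holds, then $I=[k]$ in all three cases.*

*Proof.* Each $o(1)$ below can be made smaller than any fixed constant outside an event of probability $e^{-cd}$. Union bounds are harmless because $\log N=o(d)$.

For $g=\mathrm{row},\max,\mathrm{sp}$, let $t_i$ be $m_i/\|m_i\|$, $\operatorname{sign}(m_i)/\sqrt d$ and $\sqrt{\max(\alpha,1)}\,q_i$, respectively. Concentration and the Marchenko–Pastur law give
$$t_i^\top t_j=\mathbf 1_{i=j}+o(1),\qquad t_j^\top m_i=\kappa_g\sqrt\nu\,\mathbf 1_{i=j}+o(1).$$
The vectors $x_{i,s}-\bar x_i$ and $\mu_i-\bar x_i/\nu_i$ are centered Gaussians, independent of $M$, with covariance $O(I_d/d)$. Hence the rows $t_i$ satisfy (17) with error $o(1)$, and they have margin $\kappa_g\sqrt\nu-o(1)>0$. It remains to show that the rows of a maximizer are close to the $t_i$. Bars will denote averages over classes. Note that $\|\bar m\|+\|\bar t\|=o(1)$.

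For $g\in\{\mathrm{row},\max\}$, scale the maximizer to have the same $\psi_g$-norm as $(t_i)$. Put $D_i=(t_i-w_i)^\top m_i\ge0$. For the row norm, $\|w_i-t_i\|^2\le CD_i$. For the max-norm and every $y>0$,
$$\|w_i-t_i\|^2\le\frac{2D_i}y+\frac4d\#\{a:\sqrt d\,|m_i[a]|\le y\}\le\frac{2D_i}y+Cy+o(1).$$
Averaging the constraints of class $i$ gives $D_i\le-\bar w^\top m_i+o(1)$. The average of the $D_i$ is therefore $o(1)$, and so $\|\bar w\|\le\|\bar t\|+o(1)=o(1)$. Substituting back gives $\max_iD_i=o(1)$.

For $g=\mathrm{sp}$ and $\|W\|=1$, averaging all constraints gives $\langle W,M\rangle\ge\|M\|_*-o(k)$. In terms of the singular values and vectors of $M$, this says
$$\sum_m\sigma_m(M)\,(1-u_m^\top Wv_m)=o(k).$$
The summands are nonnegative, and the limiting singular-value law has no atom at zero. Thus $\|W-Q\|_{\rm F}^2\le2\sum_m(1-u_m^\top Wv_m)=o(k)$, and all but $o(k)$ rows are close. Theorem 3.2 gives the final assertion. ∎

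### B.2 Gaussian Comparison and the Spectral Constant

**Lemma B.2.** *For every $\varepsilon>0$ there is $\vartheta>0$ such that the following holds for large $k$. If (17) holds with $|I|\ge k/2$, then for all $i\in I$ and $r_{\rm te}>0$,*
$$\mathcal L_i(W)\le\Lambda(\kappa_g^2\rho)+\varepsilon(1+\rho).$$
*If $I=[k]$, then also $\mathcal L_i(W)\ge\Lambda(\kappa_g^2\rho)-\varepsilon(1+\rho)$.*

*Proof.* Discarding the competitors outside $I$ can only increase the accuracy. It suffices to prove both bounds for the resulting probability $P$. Put $x=\kappa_g^2\rho$. By passing to subsequences, we may assume that $\vartheta\to0$, $k\to\infty$, and $x$ converges in $[0,\infty]$.

By (17), $P=\mathbb P(V_j<t_j\text{ for all }j\in I\setminus\{i\})$. Here the $V_j$ are standard Gaussians with correlations $\frac12+o(1)$, and $t_j=(1+o(1))\sqrt{x\log k}$. Let $Z_0$ be standard Gaussian, and let $Z_*$ be an independent maximum of $|I|-1$ iid standard Gaussians. By (T5), $P$ lies between two probabilities of the form
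$$\mathbb P\Bigl((1+o(1))Z_0+(1+o(1))Z_*<\sqrt{2x\log k}\Bigr),$$
with deterministic $o(1)$ terms.

For $y\ge1$ we have $\mathbb P(Z_*>y\sqrt{2\log k})=k^{1-y^2+o(1)}$. For $y<1$, $\mathbb P(Z_*\le y\sqrt{2\log k})$ is smaller than every power of $k$. Thus, for bounded $x$,
$$P=k^{-(1-\sqrt x)_+^2+o(1)},\qquad1-P=k^{-\min_{y\ge1}\{y^2-1+(\sqrt x-y)_+^2\}+o(1)}.$$
The minimum is attained at $y=\max(1,\sqrt x/2)$, which gives $\Lambda(x)$.

If $x\to\infty$, a single competitor and a union bound give $\log(1-P)=-(\frac12+o(1))x\log k$, as required. ∎

**Lemma B.3.** *For every $\alpha>0$, we have $\sqrt{2/\pi}<8/(3\pi)\le\kappa_{\rm sp}<1$.*

*Proof.* Put $z=\sqrt{\min(\alpha,1/\alpha)}$. Substitute $|1+ze^{\mathrm i\phi}|^2$ for the variable in the Marchenko–Pastur integral, integrate by parts, and expand $(1+ze^{\pm\mathrm i\phi})^{1/2}$. This gives
$$\kappa_{\rm sp}=\frac2\pi\int_0^\pi\frac{\sin^2\phi\,d\phi}{|1+ze^{\mathrm i\phi}|}=\frac2{\pi z}\int_0^\pi|1+ze^{\mathrm i\phi}|\cos\phi\,d\phi=2\sum_{n\ge0}\binom{1/2}n\binom{1/2}{n+1}z^{2n}.$$
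The first term is $1$ and all later terms are negative. So $\kappa_{\rm sp}<1$, and $\kappa_{\rm sp}$ is at least its value $8/(3\pi)$ at $z=1$. The first inequality of the lemma is equivalent to $9\pi<32$. ∎

### B.3 Proofs of the Accuracy Results

Each $\operatorname{Acc}_i$ is invariant under positive scaling and continuous at classifiers with distinct rows. By Fact 2.3 and compactness, bounds that hold uniformly on $\mathcal M_g$ therefore pass to the long-time iterates of every optimizer in $\mathcal O_g$.

**Proof of Theorem 3.1.** Theorem 3.2 and Lemmas B.1 and B.2 give (1), uniformly on each $\mathcal M_g$ and with any fixed tolerance. For fixed $\kappa>\kappa'$, the ratio $(\Lambda(\kappa^2\rho)-\Lambda(\kappa'^2\rho))/(1+\rho)$ is bounded below by a positive constant on $[\varepsilon,\infty)$. With a small enough tolerance, Lemma B.3 gives the strict ordering for every class. Average over $\pi$. The limit for Muon exists because $\mathcal M_{\rm sp}$ is a single point. ∎

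**Proof of Corollary 3.3.** For part 1, use (1), $\rho\to\infty$ and $\Lambda(x)\sim x/2$. For part 2, use that $\Lambda$ changes sign at $1$. ∎

**Proof of Proposition 4.1.** Part 1 follows from Lemmas B.1 and B.2.

For part 2, apply these lemmas with a small tolerance $\varepsilon'$. Every row-norm maximizer has error at most $k^{-\Lambda(\rho)+\varepsilon'(1+\rho)}$. Every competing maximizer has error at least
$$\tfrac12k^{-\Lambda(\kappa_{\rm sp}^2\rho)_+-\varepsilon'(1+\rho)}$$
on at least half of the classes. These classes have total prior weight at least $\frac12k^{-c\rho}$. For $\rho\ge1+\varepsilon$, we have $\Lambda(\rho)-\Lambda(\kappa_{\rm sp}^2\rho)_+\ge c'\rho$ for a constant $c'>0$. Taking $\varepsilon'$ and $c$ small compared with $c'$ proves part 2.

In the range of part 3, $\Lambda(\rho)$ is positive and $\Lambda(\kappa_{\rm sp}^2\rho)$ is negative, and both are bounded away from zero. The row-norm accuracy is thus $1-o(1)$. Each competitor has accuracy $o(1)$ on all but $\vartheta k$ classes. Take $\vartheta<\varepsilon/2$. ∎
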